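\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALGINT}{\mathsf{ALG}_{\mathrm{int}}}
\newcommand{\ALGEXT}{\mathsf{ALG}_{\mathrm{ext}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pick}{pick}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{argmin}

\title{Simple Proofs for Replicable Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm is adversarially $\rho$-replicable if two runs that share their internal randomness, on inputs drawn independently from the same time-varying distributions, take identical actions with probability at least $1-\rho$. Ahmadi, Bhandari and Blum proved that this is compatible with sublinear regret, both for online linear optimization and for the experts problem. We give short, self-contained proofs of both results, with better bounds and without concentration inequalities.

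For online linear optimization, we randomly round the average cost of each block of time steps to an integer vector and run gradient descent on the rounded vectors. One identity for the floor function controls both replicability and regret. Over $T$ steps, for an action set of diameter $D$ in $\R^n$, the regret is at most $3DT^{5/6}n^{1/6}\rho^{-1/3}$. This is the original bound without its logarithmic factor.

For $n$ experts, a variance computation shows that the shrinking dartboard algorithm, run on blocks, is replicable with regret at most $7T^{3/4}\rho^{-1/2}\ln n$. The previous exponent of $T$ was $5/6$. We also recover the general conversion of online learners into replicable ones.
\end{abstract}

\section{Introduction}

An experiment is easiest to verify when repeating it on new data returns the same result. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} turned this into a requirement on algorithms: two runs with the same random string and independent samples should usually have exactly the same output.

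Ahmadi, Bhandari and Blum~\cite{ABB} brought the requirement to adversarial online learning. An oblivious adversary fixes distributions $\calD_1,\dots,\calD_T$, and the cost vector at time $t$ is drawn from $\calD_t$. The learner must have low regret on every cost sequence. It must also, with probability at least $1-\rho$, repeat its \emph{entire} sequence of actions when all the costs are drawn afresh. Their main result is that both demands can be met, with regret
\begin{equation}\label{eq:old}
\widetilde O\big(DT^{5/6}n^{1/6}\rho^{-1/3}\big)
\qquad\text{and}\qquad
\widetilde O\big(T^{5/6}(\ln n)^{5/6}\rho^{-1/3}\big)
\end{equation}
for online linear optimization and for the experts problem, respectively. This paper gives a simpler proof of that result.

\subsection{Our Contributions}

We prove both bounds in~\eqref{eq:old} under the assumptions of~\cite{ABB}. The simplification comes from choosing different algorithms to attain them; we do not reanalyze the particular algorithms of~\cite{ABB}. The two proofs are independent of each other. Each uses one short lemma, and neither cites a regret bound.

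\subsubsection{Adversarially $\rho$-Replicable Online Linear Optimization}

The algorithm of~\cite[Section~3]{ABB} divides time into blocks of length $B$, rounds the cumulative cost to a randomly shifted grid, and follows the leader. The grid has to make the two runs agree and also supply the perturbation that keeps the regret low. The analysis goes through the be-the-leader lemma, two auxiliary perturbed-leader algorithms, volume estimates for overlapping cubes, and an $\ell_1$ concentration lemma based on McDiarmid's inequality.

We keep the blocks, but replace the average cost $x$ of each block by
\[
z=\lfloor x+U\rfloor,\qquad U\text{ uniform in }[0,1),
\]
taken coordinatewise. In expectation, this map preserves both vectors and $\ell_1$ distances. That has two consequences.

\paragraph{The learner sees the same input in both runs.} The averages of a block in the two runs are at expected $\ell_1$ distance at most $\sqrt{2n/B}$, and hence so are their roundings. Distinct integer vectors are at distance at least $1$, so the roundings are usually equal.

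\paragraph{Rounding leaves the regret bound unchanged.} The vector $z$ has mean $x$ and satisfies $\E\|z\|_2^2\le1$. The usual telescoping argument for gradient descent needs nothing more.

\begin{theorem}[Informal; see Theorem~\ref{thm:olo}]
Online linear optimization has an adversarially $\rho$-replicable algorithm with regret at most $3DT^{5/6}n^{1/6}\rho^{-1/3}$.
\end{theorem}

\subsubsection{An Adversarially $\rho$-Replicable Algorithm for the Experts Problem}

Here the dependence on $n$ should be logarithmic, so we do not ask the runs to agree on all $n$ coordinates. We use the shrinking dartboard algorithm~\cite{GVW}. After each block it tosses one coin, whose bias depends on the cost of the current expert, to decide whether to draw a new expert. We compare each run with the run on the \emph{expected} costs. The weights of the algorithm are products of independent factors, so their means and variances can be read off directly.

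\begin{theorem}[Informal; see Theorem~\ref{thm:experts}]
The experts problem has an adversarially $\rho$-replicable algorithm with regret at most $7T^{3/4}\rho^{-1/2}\ln n$.
\end{theorem}

This implies the second bound in~\eqref{eq:old} for all values of the parameters.

\subsubsection{A General Framework}

Gradient descent plays no part in the replicability argument, and any other learner can take its place. In this way we recover the conversion of~\cite[Section~5]{ABB}. We also attain the first bound in~\eqref{eq:old} with one linear minimization per block, as the original algorithm does.

\begin{theorem}[Informal; see Theorem~\ref{thm:general}]
A learner with regret $\Reg_K$ on $K$ cost vectors from the unit $\ell_1$ ball can be made adversarially $\rho$-replicable with regret $B\Reg_{\lceil T/B\rceil}$, where $B=O((nT^2/\rho^2)^{1/3})$.
\end{theorem}

\subsection{Further Related Work}

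The closest work is~\cite{ABB}, and we know of no other proof of~\eqref{eq:old}. From that paper we take the use of blocks, the second-moment estimate in~\eqref{eq:close}, and the idea of handing unbiased roundings of block costs to an internal learner. Its general framework obtains these roundings by subtracting two separately rounded cumulative costs, which gives regret $\widetilde O(DT^{7/8}n^{3/8}\rho^{-1/4})$. Our change is to round the block average itself, on the unshifted integer lattice. Only the fluctuation within one block then matters, and rounding does not increase the expected $\ell_1$ norm. The reduction becomes strong enough to replace the dedicated analysis.

The tools are all known. Randomized rounding is classical~\cite{RT}. It is used to compress gradients in~\cite{QSGD}, and with shared randomness in~\cite{LD}. Kalavasis et al.~\cite{KKLVZ} use unbiased rounding with shared thresholds to learn halfspaces replicably. The regret calculations that we reproduce are those of Zinkevich~\cite{Z} for gradient descent and of Littlestone and Warmuth~\cite{LW} for multiplicative weights, the latter in the form of~\cite{AHK}. Lemma~\ref{lem:pick} is a version of correlated sampling~\cite{Br,KT}; the construction and its analysis appear in Angel and Spinka~\cite{AS}.

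The shrinking dartboard algorithm and the computation of its marginals are due to Geulen, V\"ocking and Winkler~\cite{GVW}. Asi et al.~\cite{AFKT,AKLT} use batched variants for differential privacy. Like us, they account separately for the decisions to switch and for the new samples.

\subsection{Further Directions \& Open Questions}

We do not revisit the iid algorithm or the lower bounds of~\cite{ABB}. For the experts problem with fixed $n$ and $\rho$, the optimal regret lies between $\Omega(\sqrt T)$ and $O(T^{3/4})$, and we leave its exponent open. One may also ask whether an equally short argument improves the factor $T^{5/6}n^{1/6}$ for linear optimization.

\section{Model}\label{sec:model}

\paragraph{Online Linear Optimization.}
At each time $t=1,\dots,T$ the learner chooses $a_t\in\calA\subset\R^n$, then sees a cost vector $c_t$ and pays $c_t\cdot a_t$. As in~\cite{ABB}, $\|c_t\|_1\le1$ and $\calA$ has $\ell_1$ diameter at most $D$, where $D>0$. We take $\calA$ to be compact.\footnote{Otherwise, replace $\calA$ by a finite subset that comes within $\ell_1$ distance $D/(2T)$ of every action. This adds at most $D/2$ to the regret, which the constant $3$ in Theorem~\ref{thm:olo} absorbs.} An algorithm with internal randomness $R$ has \emph{regret at most $M$} if, for every fixed sequence $S=(c_1,\dots,c_T)$ and every $a\in\calA$,
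\[
\E_R\sum_{t=1}^T c_t\cdot(a_t-a)\le M.
\]

\paragraph{Experts Problem.}
There are $n\ge2$ experts, $c_t\in[0,1]^n$, and choosing expert $a$ costs $c_t(a)$. Regret is defined as above, with the experts identified with the standard basis vectors.

\paragraph{Adversarial Online Replicability.}
Let $0<\rho\le1$. An algorithm is \emph{adversarially $\rho$-replicable} if, for all distributions $\calD_1,\dots,\calD_T$ on cost vectors,
\[
\Pr\big[\forall t:\ a_t(S,R)=a_t(S',R)\big]\ge1-\rho,
\]
where $S,S'\sim\calD_1\times\dots\times\calD_T$ and $S,S',R$ are independent. Primes mark quantities in the run on $S'$.

\paragraph{Blocks.}
Given an integer $B\ge1$, we divide time into $K=\lceil T/B\rceil$ blocks of length $B$, padding the last with zero costs. The average cost in block $k$ is
\[
x_k=\frac1B\sum_{t=(k-1)B+1}^{kB}c_t .
\]
Our algorithms play one action $b_k$ throughout block $k$, so their regret against $a$ is $B\,\E\sum_k x_k\cdot(b_k-a)$. If $B>T$, the input is never used, and the regret bounds of Sections~\ref{sec:olo} and~\ref{sec:experts} follow from the trivial bounds $DT$ and $T$. In those sections we therefore assume $B\le T$, so that $K\le2T/B$.

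\section{Adversarially $\rho$-Replicable Online Linear Optimization}\label{sec:olo}

\subsection{Gradient Descent on Rounded Blocks}

Let $\Pi$ be the Euclidean projection onto the convex hull $\conv\calA$. For each $y\in\conv\calA$, fix an expression of $y$ as a convex combination of actions. Let $\sigma(y,V)$ be an action drawn from this combination using a uniform $V\in[0,1)$, so that $\E\,\sigma(y,V)=y$. If $\calA$ is convex, one can take $\sigma(y,V)=y$. For $x\in\R^n$ and a scalar $U$, let $\lfloor x+U\rfloor$ be the vector with coordinates $\lfloor x(i)+U\rfloor$.

\begin{algorithm}[ht]
\caption{Gradient Descent on Rounded Blocks}\label{alg:olo}
\KwIn{Block size $B$ and step size $\eta$. The randomness $R$ consists of independent uniform variables $U_1,V_1,\dots,U_K,V_K\in[0,1)$.}
$y_1\gets$ a fixed point of $\calA$\;
\For{$k=1,\dots,K$}{
play $b_k=\sigma(y_k,V_k)$ throughout block $k$, and observe $x_k$\;
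$z_k\gets\lfloor x_k+U_k\rfloor$\;
$y_{k+1}\gets\Pi(y_k-\eta z_k)$\;
}
\end{algorithm}

\begin{theorem}[Regret and Replicability of Algorithm~\ref{alg:olo}]\label{thm:olo}
Let $B=\lceil(2nT^2/\rho^2)^{1/3}\rceil$ and $\eta=D/\sqrt K$. Then Algorithm~\ref{alg:olo} is adversarially $\rho$-replicable and has regret at most
\[
D\sqrt{2BT}\le3DT^{5/6}n^{1/6}\rho^{-1/3}.
\]
\end{theorem}

The proof needs one property of rounding.

\begin{lemma}\label{lem:floor}
Let $U$ be uniform in $[0,1)$. For all $x,x'\in\R^n$,
\[
\E\lfloor x+U\rfloor=x
\qquad\text{and}\qquad
\E\big\|\lfloor x+U\rfloor-\lfloor x'+U\rfloor\big\|_1=\|x-x'\|_1 .
\]
\end{lemma}

\begin{proof}
It suffices to treat $n=1$. The value $\lfloor x+U\rfloor$ is $\lfloor x\rfloor+1$ with probability $x-\lfloor x\rfloor$ and is $\lfloor x\rfloor$ otherwise, which gives the first identity. For the second, say $x\ge x'$. Then $\lfloor x+U\rfloor-\lfloor x'+U\rfloor$ is nonnegative and has mean $x-x'$.
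\end{proof}

\subsection{Proof of Theorem~\ref{thm:olo}}

\begin{proof}
\emph{Replicability analysis.}
The vectors $c_t-c'_t$ are independent and have mean zero, and $\E\|c_t-c'_t\|_2^2=2\E\|c_t\|_2^2-2\|\E c_t\|_2^2\le2$. Since $x_k-x'_k$ is an average of $B$ of them, Cauchy--Schwarz gives
\begin{equation}\label{eq:close}
\E\|x_k-x'_k\|_1\le\sqrt{n\,\E\|x_k-x'_k\|_2^2}\le\sqrt{2n/B}.
\end{equation}
The vectors $z_k,z'_k$ have integer coordinates, so by Lemma~\ref{lem:floor},
\[
\Pr[z_k\ne z'_k]\le\E\|z_k-z'_k\|_1=\E\|x_k-x'_k\|_1\le\sqrt{2n/B}.
\]
All actions are determined by $R$ and $z_1,\dots,z_{K-1}$, and $K-1\le T/B$. The two runs therefore differ with probability at most $(T/B)\sqrt{2n/B}\le\rho$.

\medskip\noindent
\emph{Regret analysis.}
Fix $S$ and $a\in\calA$. Projection does not increase the distance to $a$, so
\[
2\eta\,z_k\cdot(y_k-a)\le\|y_k-a\|_2^2-\|y_{k+1}-a\|_2^2+\eta^2\|z_k\|_2^2 .
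\]
Given $y_k$, the vector $z_k$ has mean $x_k$ and the action $b_k$ has mean $y_k$. Hence the left side has expectation $2\eta\,\E[x_k\cdot(b_k-a)]$. Also $z_k\in\{-1,0,1\}^n$, so Lemma~\ref{lem:floor} with $x'=0$ gives $\E\|z_k\|_2^2=\E\|z_k\|_1=\|x_k\|_1\le1$. Summing over $k$ and using $\|y_1-a\|_2\le D$, we obtain
\[
B\,\E\sum_{k=1}^K x_k\cdot(b_k-a)\le B\,\frac{D^2+\eta^2K}{2\eta}=DB\sqrt K\le D\sqrt{2BT}.
\]
As $B\le2(2nT^2/\rho^2)^{1/3}$, this is at most $2^{7/6}DT^{5/6}n^{1/6}\rho^{-1/3}$.
\end{proof}

\section{Experts}\label{sec:experts}

\paragraph{Shrinking Dartboard with Block Updates.}
Let $X_a$ be independent exponential variables of rate $1$, indexed by a finite set. For a nonzero vector $w\ge0$ on that set, define
\[
\pick(w)=\argmin_a\frac{X_a}{w(a)},
\]
where division by zero gives $\infty$. Below, $\pick_1,\pick_2,\dots$ are independent copies of this random map. Each copy has its own part of $R$, whether or not a given run uses it.

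\begin{algorithm}[ht]
\caption{Shrinking Dartboard with Block Updates}\label{alg:experts}
\KwIn{Block size $B$ and $\eps\in(0,1/2]$. The randomness $R$ consists of the maps $\pick_k$ and uniform variables $U_k\in[0,1)$, all independent.}
$w_1\gets(1,\dots,1)$ and $b_1\gets\pick_1(w_1)$\;
\For{$k=1,\dots,K$}{
play $b_k$ throughout block $k$, and observe $x_k$\;
$w_{k+1}(a)\gets w_k(a)\,(1-\eps x_k(a))$ for every expert $a$\;
\eIf{$U_k<\eps x_k(b_k)$}{redraw: $b_{k+1}\gets\pick_{k+1}(w_{k+1})$\;}{$b_{k+1}\gets b_k$\;}
}
\end{algorithm}

\begin{theorem}[Regret and Replicability of Algorithm~\ref{alg:experts}]\label{thm:experts}
Let $B=\lceil2\sqrt T/\rho\rceil$ and $\eps=1/(2\sqrt K)$. Then Algorithm~\ref{alg:experts} is adversarially $\rho$-replicable and has regret at most
\[
\big(2\ln n+\tfrac12\big)\sqrt{2BT}\le7T^{3/4}\rho^{-1/2}\ln n .
\]
\end{theorem}

Regret never exceeds $T$, and $\min\{T,M\}\le T^{1/3}M^{2/3}$. The regret is therefore also at most $4T^{5/6}(\ln n)^{2/3}\rho^{-1/3}$, which gives the second bound in~\eqref{eq:old}.

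\begin{lemma}\label{lem:pick}
For nonzero vectors $w,w'\ge0$,
\[
\Pr[\pick(w)=a]=\frac{w(a)}{\|w\|_1}
\qquad\text{and}\qquad
\Pr[\pick(w)\ne\pick(w')]\le\frac{\|w-w'\|_1}{\|w'\|_1}.
\]
\end{lemma}

\begin{proof}
Among independent exponential variables, each is the smallest with probability proportional to its rate. This is the first claim. Let $\ell$ and $h$ be the coordinatewise minimum and maximum of $w$ and $w'$. Both picks equal $a$ if $X_a/\ell(a)<X_b/h(b)$ for all $b\ne a$. By the first claim, this event has probability at least $\ell(a)/\|h\|_1$. Summing over $a$, the picks differ with probability at most $1-\|\ell\|_1/\|h\|_1=\|w-w'\|_1/\|h\|_1$, and $\|h\|_1\ge\|w'\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
\emph{Replicability analysis.}
Let bars mark the run on the fixed sequence $\bar S=(\E c_1,\dots,\E c_T)$ with the same $R$. It suffices to show that the run on $S$ differs from this run with probability at most $\rho/2$, since the same bound then holds for $S'$.

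The variable $x_k(a)$ is an average of $B$ independent variables in $[0,1]$, so it has mean $\bar x_k(a)$ and variance at most $1/(4B)$. For fixed $a$, the factors $f_k=1-\eps x_k(a)$ are independent and at least $1/2$, so $\E f_k^2\le(1+\eps^2/B)(\E f_k)^2$. Multiplying over blocks, we find that $\E w_k(a)=\bar w_k(a)$ and
\[
\frac{\Var w_k(a)}{\bar w_k(a)^2}\le\Big(1+\frac{\eps^2}{B}\Big)^K-1\le e^{1/(4B)}-1\le\frac1{2B}.
\]
With $\delta=1/\sqrt{2B}$, Cauchy--Schwarz now gives
\begin{equation}\label{eq:dev}
\E|x_k(a)-\bar x_k(a)|\le\delta
\qquad\text{and}\qquad
\E\|w_k-\bar w_k\|_1\le\delta\|\bar w_k\|_1 .
\end{equation}

The two runs start with the same expert. If $b_k=\bar b_k$ but $b_{k+1}\ne\bar b_{k+1}$, then either exactly one run redraws or both do. Accordingly, one of the following events occurs.
\begin{enumerate}
\item $U_k$ lies between $\eps x_k(\bar b_k)$ and $\eps\bar x_k(\bar b_k)$. Since $U_k$, $x_k$ and $\bar b_k$ are mutually independent, \eqref{eq:dev} bounds the probability of this event by $\eps\delta$.
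\item $U_k<\eps$ and $\pick_{k+1}(w_{k+1})\ne\pick_{k+1}(\bar w_{k+1})$. Since $U_k$, $\pick_{k+1}$ and $w_{k+1}$ are mutually independent, Lemma~\ref{lem:pick} and~\eqref{eq:dev} bound the probability of this event by $\eps\delta$.
\end{enumerate}
By a union bound, the runs differ with probability at most $2K\eps\delta=\sqrt{K/(2B)}\le\sqrt T/B\le\rho/2$.

\medskip\noindent
\emph{Regret analysis.}
Fix $S$ and let $p_k=w_k/\|w_k\|_1$. We claim that $b_k$ has distribution $p_k$. This holds for $k=1$, and if it holds for $k$, then
\[
\Pr[b_{k+1}=a]=p_k(a)(1-\eps x_k(a))+\eps\,(p_k\cdot x_k)\,p_{k+1}(a).
\]
Both terms are proportional to $w_{k+1}(a)$ as functions of $a$, which proves the claim.

Since $\|w_{k+1}\|_1=\|w_k\|_1(1-\eps\,p_k\cdot x_k)$ and $e^{-u-u^2}\le1-u\le e^{-u}$ for $0\le u\le1/2$, every expert $a$ satisfies
\[
\exp\Big(-\eps\sum_kx_k(a)-\eps^2K\Big)\le w_{K+1}(a)\le\|w_{K+1}\|_1\le n\exp\Big(-\eps\sum_kp_k\cdot x_k\Big).
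\]
Taking logarithms, the regret against $a$ is
\[
B\sum_k\big(p_k\cdot x_k-x_k(a)\big)\le B\Big(\frac{\ln n}{\eps}+\eps K\Big)\le\big(2\ln n+\tfrac12\big)\sqrt{2BT}.
\]
The second form of the bound follows from $B\le3\sqrt T/\rho$ and $n\ge2$.
\end{proof}

\section{A General Framework for Replicable Online Learning}\label{sec:general}

The proof of~\eqref{eq:old} is complete. We now extend the argument of Section~\ref{sec:olo} to an arbitrary learner. Let the cost set $\calC$ be $[0,1]^n$, $[-1,1]^n$ or the unit $\ell_1$ ball. Let $\ALGINT$ have regret at most $\Reg_K$ on sequences of $K$ costs from $\calC$. We need a random map $r:\calC\to\calC$ such that
\begin{equation}\label{eq:round}
\E\,r(x)=x\qquad\text{and}\qquad\Pr[r(x)\ne r(x')]\le2\|x-x'\|_1 .
\end{equation}
For the two cubes, $r(x)=\lfloor x+U\rfloor$ works by Lemma~\ref{lem:floor}. For the ball, this map can leave $\calC$, so we round to the set $\{0,\pm e_1,\dots,\pm e_n\}$ instead. Let $q_x$ be the probability vector on this set with mass $|x(i)|$ on $\operatorname{sign}(x(i))\,e_i$ for each $i$ and the remaining mass on $0$. It has mean $x$, and
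\[
\|q_x-q_{x'}\|_1=\|x-x'\|_1+\big|\|x\|_1-\|x'\|_1\big|\le2\|x-x'\|_1 .
\]
So $r(x)=\pick(q_x)$ satisfies~\eqref{eq:round} by Lemma~\ref{lem:pick}.

The algorithm $\ALGEXT$ plays the $k$th action $b_k$ of $\ALGINT$ throughout block $k$, and then gives $\ALGINT$ the cost $z_k=r_k(x_k)$. Here $r_1,\dots,r_K$ are copies of $r$, independent of each other and of the randomness of $\ALGINT$.

\begin{theorem}[Regret and Replicability of $\ALGEXT$]\label{thm:general}
$\ALGEXT$ has regret at most $B\Reg_K$. It is adversarially $\rho$-replicable under either of the following conditions.
\begin{enumerate}
\item[(a)] $\calC$ is the unit $\ell_1$ ball and $B^3\ge8nT^2/\rho^2$.
\item[(b)] For every choice of the distributions and every $t$, we have $\|\sum_{s\le t}(c_s-c'_s)\|_1\le m$ with probability at least $1-\gamma$, where $B\ge\sqrt{8mT/\rho}$ and $\gamma\le\rho B/(4T)$.
\end{enumerate}
\end{theorem}

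\begin{proof}
Fix $S$ and $a$. Since $z_k$ has mean $x_k$ and is independent of $b_k$,
\[
\E\sum_kx_k\cdot(b_k-a)=\E\sum_kz_k\cdot(b_k-a)\le\Reg_K .
\]
The inequality follows by conditioning on $z_1,\dots,z_K$, which are independent of the randomness of $\ALGINT$. Multiplying by $B$ gives the regret bound.

Two runs agree if $z_k=z'_k$ for all $k<K$, so it suffices to show $\Pr[z_k\ne z'_k]\le\rho B/T$ for these $k$. Under (a), equations \eqref{eq:close} and~\eqref{eq:round} bound this probability by $2\sqrt{2n/B}\le\rho B/T$. Under (b), the hypothesis at the two ends of block $k$ gives $\|x_k-x'_k\|_1\le2m/B$ except with probability at most $2\gamma$. By~\eqref{eq:round}, the probability is then at most $2\gamma+4m/B\le\rho B/T$.
\end{proof}

Part (b) recovers both conversions of~\cite[Section~5]{ABB}. Those have regret $2B\Reg_K$, with $B=\sqrt{8mT/\rho}$ for $\ell_\infty$-bounded costs and $B=\sqrt{8nmT/\rho}$ for $\ell_1$-bounded costs.

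\subsection{Application to Online Linear Optimization}

\begin{corollary}
There is an adversarially $\rho$-replicable algorithm with regret $O(DT^{5/6}n^{1/6}\rho^{-1/3})$ that accesses $\calA$ only by minimizing one linear function per block.
\end{corollary}

\begin{proof}
Follow the Perturbed Leader~\cite[Theorem~1.1(a)]{KV} minimizes one linear function over $\calA$ per step. It has regret $O(D\sqrt K)$ on $K$ costs of $\ell_1$ norm at most $1$ when $\calA$ has $\ell_1$ diameter at most $D$. Use it as $\ALGINT$ in Theorem~\ref{thm:general}(a), with $B=\lceil(8nT^2/\rho^2)^{1/3}\rceil$. If $B\le T$, the regret is $O(DB\sqrt K)=O(D\sqrt{BT})$. Otherwise it is at most $DT\le D\sqrt{BT}$.
\end{proof}

\end{document}
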